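# ON THE SUPERLINEAR CONVERGENCE OF DERIVATIVE-FREE METHODS UNDER UNIFORM CONTINUITY CONDITIONS: A CHARACTERIZATION OF ASPLUND SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Near a nondegenerate solution, Newton's method converges Q-superlinearly as soon as the derivative is uniformly continuous. We ask when a deterministic method can do the same from one value of the operator per step, for equations in a real Banach space whose derivative at the solution is an invertible compact perturbation of the identity. We prove that such a method exists if and only if the space is an Asplund space, and that differentiability at the solution is then enough. In every Banach space two values per step suffice, and one suffices if the modulus of continuity is prescribed in advance. The geometry also governs the cost. Consider a small compact linear perturbation of the identity plus a term with small Lipschitz constant $\delta$. An asymptotic error factor $O(\delta)$ per evaluation is attainable in Asplund spaces, while in all other spaces the best factor has order $\sqrt\delta$. A worst-case version of the bound $O(\delta)$ characterizes superreflexive spaces. Only evaluations are counted; memory and arithmetic are unrestricted.

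*Mathematics Subject Classification:* 65J15, 47J25, 46B22, 65Y20.

*Keywords:* Newton's method, quasi-Newton method, superlinear convergence, uniform continuity, Asplund space.

## 1. Introduction

This paper deals with the computation of an isolated solution $x^\star$ of

$$F(x)=0, \tag{1.1}$$

where $F$ maps an open subset of a real Banach space $X\neq\{0\}$ into $X$. An equation with values in another space takes this form after multiplication by a known isomorphism, such as the inverse of the derivative at the starting point. We write $U(x,R)$ for open balls, and $B_X$, $B_{X^*}$ for the closed unit balls of $X$ and its dual.

The standard tool for (1.1) is Newton's method (**NM**),

$$x_{k+1}=x_k-F'(x_k)^{-1}F(x_k). \tag{1.2}$$

Appell, De Pascale, Lysenko and Zabrejko [1], and later Argyros and Khattri [2], analyzed it under the uniform continuity condition

$$\|F'(x_0)^{-1}(F'(x)-F'(y))\|\le w(\|x-y\|),\qquad w(0+)=0. \tag{1.3}$$

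Under (1.3), (**NM**) is locally Q-superlinear at any zero with invertible derivative. This holds in every Banach space, and the method does not need to know $w$. Its price is a new derivative and a linear equation at each step. We determine when one value of $F$ per step gives the same conclusion.

A *derivative-free method* is any deterministic rule that selects $p_{n+1}$ from $p_0,F(p_0),\dots,p_n,F(p_n)$. Its *run* $\{p_n\}$ lists all points at which $F$ is evaluated. A run that hits a zero stays there. Convergence is *Q-superlinear* if $\|p_{n+1}-x^\star\|\le\rho_n\|p_n-x^\star\|$ with $\rho_n\to0$. It is *local* if it holds from all starting points sufficiently close to $x^\star$.

Our basic hypothesis is the following.

**(H)** $F(x^\star)=0$, the operator $J=I+K$ is invertible with $K$ linear and compact, and near $x^\star$

$$\|\xi(x)\|\le\delta\|x-x^\star\|,\qquad\text{where }\ \xi(x)=F(x)-J(x-x^\star). \tag{1.4}$$

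We call $x^\star$ *regular* if, in addition, $J$ is the Fréchet derivative of $F$ at $x^\star$. Then (H) holds for every $\delta>0$.

Compactness of $K$ is typical of integral equations of the second kind, and it is the usual assumption in infinite-dimensional quasi-Newton theory. Broyden, Dennis and Moré [6] proved local Q-superlinear convergence of Broyden's method in $\mathbb R^n$; explicit rates are given in [16]. Sachs [19], Griewank [11], and Kelley and Sachs [15] developed the Hilbert space theory, in which a compact error in the initial derivative gives superlinear convergence. Hwang and Kelley [12] treated Banach spaces by means of an auxiliary inner product and smoothing assumptions on that error. These results rely on an inner product and on Lipschitz-type regularity of the derivative.

Recall that $X$ is an *Asplund space* if each of its separable subspaces has a separable dual. We prove the following.

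1. A derivative-free method that is locally Q-superlinear at every regular zero exists **if and only if $X$ is an Asplund space**. The condition remains necessary for maps with uniformly continuous derivative (Theorem 4.4).
2. In every Banach space, two evaluations per step give local Q-superlinear convergence at every regular zero. One evaluation is enough if a modulus $w$ is fixed in advance (Theorems 3.1 and 3.3).
3. Let $F=I+K+G$, with $K$ compact, $\|K\|\le1/4$, and $G$ Lipschitz with a small constant $\delta$. An asymptotic error factor $O(\delta)$ per evaluation is attainable in Asplund spaces. In all other spaces the best factor has order $\sqrt\delta$ (Remark 3.4 and Theorem 4.3). The factor $O(\delta)$ can be guaranteed uniformly, over all $K$ that map $B_X$ into a given compact set, exactly in superreflexive spaces (Theorem 4.5).

Several ingredients are borrowed. The transfinite selection in Lemma 2.2 follows a known technique for fragmented sets [10]; a related way of generating functionals appears in [9]. A Picard step is used to exploit compactness as in [3], and our safeguard is a crude finite-difference Krylov method (compare [5]). The lower bounds use the resisting oracle technique [17], recently applied to fixed point problems in [14]. In online learning, ordinal ranks [4] and uniform convexity [20] play roles similar to those they play here.

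Section 2 constructs the methods and their auxiliary sequences. Section 3 contains the local and semilocal convergence analysis, and Section 4 the lower bounds. Applications are given in Section 5.

## 2. Auxiliary sequences for (M1) and (M2)

Our methods reuse the correction that, in hindsight, was right at a similar earlier step. The first two lemmas find such a step.

**Lemma 2.1.** *If a sequence $\{c_k\}$ is totally bounded for a seminorm $|\cdot|$, then*

$$\min_{0\le j<k}\big\{|c_k-c_j|+2^{-j}+2^{j-k}\big\}\to0 .$$

*Proof.* Given $N\ge1$, the set $\{c_j:j\ge N\}$ contains a finite $2^{-N}$-net. Let $N'$ be the largest index in this net. For $k\ge N'+N$ the minimum is at most $3\cdot2^{-N}$. □

We use the following standard characterization [7, Section I.5].

**(A)** $X$ is an Asplund space if and only if every nonempty bounded subset of $X^*$ has nonempty relatively weak\*-open subsets of arbitrarily small norm diameter.

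**Lemma 2.2.** *Let $X$ be an Asplund space. There is a rule that selects an index $j(k)<k$ from vectors $b_0,\dots,b_k\in B_X$, $k\ge1$, such that for every infinite sequence $\{b_k\}$ in $B_X$,*

$$j(k)\to\infty,\qquad k-j(k)\to\infty,\qquad b_k-b_{j(k)}\to0\ \text{ weakly}. \tag{2.1}$$

*Proof.* Fix an integer $m\ge1$, and define weak\*-compact sets $D_\alpha$ by transfinite induction. Put $D_0=B_{X^*}$. If $D_\alpha\ne\emptyset$, use (A) to choose a nonempty relatively weak\*-open $W_\alpha\subset D_\alpha$ of diameter at most $1/m$, and put $D_{\alpha+1}=D_\alpha\setminus W_\alpha$. Take intersections at limit ordinals. The process ends with the empty set.

Let $V\subset B_{X^*}$ be nonempty and weak\*-compact. By compactness, the first ordinal at which $V\cap D_\alpha$ is empty is a successor, say $\alpha(V)+1$. Choose

$$\sigma_m(V)\in V\cap D_{\alpha(V)}\subset W_{\alpha(V)} .$$

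Let $\Theta_k$ consist of all $\sigma_m(V)$ with $m\le k+1$ and $V$ a nonempty set of the form

$$V=\{\theta\in B_{X^*}:\ n_i\le m\,\theta(b_i)\le n_i+1\ \text{ for }0\le i\le k\},\qquad n_i\in\mathbb Z. \tag{2.2}$$

The set $\Theta_k$ is finite and depends only on $b_0,\dots,b_k$.

Given $\theta\in B_{X^*}$ and $m$, let $V_k$ be the set (2.2) with $n_i=\lfloor m\theta(b_i)\rfloor$. These sets contain $\theta$ and decrease. The ordinals $\alpha(V_k)$ are therefore non-increasing, so they equal a fixed $\alpha$ for all $k\ge k_0$, where we may take $k_0\geq m$. By compactness some $\theta'$ belongs to every $V_k\cap D_\alpha$. Both $\theta'$ and $\theta''=\sigma_m(V_{k_0})\in\Theta_{k_0}$ lie in $W_\alpha$. Hence

$$\sup_i|\theta(b_i)-\theta''(b_i)|\le\sup_i|\theta(b_i)-\theta'(b_i)|+\|\theta'-\theta''\|\le 2/m. \tag{2.3}$$

Now put $|h|_k=\max_{i\le k}2^{-i}\max_{\theta\in\Theta_i}|\theta(h)|$, and let $j(k)$ be the least minimizer of

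$$|b_k-b_j|_k+2^{-j}+2^{j-k},\qquad 0\le j<k. \tag{2.4}$$

The ball $B_X$ is totally bounded for the seminorm $\sup_k|\cdot|_k$, so the minimum tends to zero by Lemma 2.1. This gives the first two limits in (2.1). It also gives $\theta(b_k-b_{j(k)})\to0$ for all $\theta\in\bigcup_i\Theta_i$. By (2.3), the same holds for all $\theta\in B_{X^*}$. □

**Remark 2.3.** The rule is explicit in the usual cases. If $X^*$ is separable, take $\Theta_i=\{\theta_i\}$ in (2.4), where $\{\theta_i\}$ is dense in $B_{X^*}$. In a Hilbert space, take $\Theta_i=\{\langle\cdot,b_i\rangle\}$. Both choices give (2.1).

A *state* is a triple $(x,y,r)$ with $x,y\in X$, $r>0$ and $\|y\|\le r$. Fix an enumeration $P_1=1,P_2,\dots$ of the polynomials with rational coefficients.

**Safeguard (S).** Given a state, put $v_0=y/r$ and $v_{i+1}=(F(x+rv_i)-y)/r$, computing these vectors only when needed. The *candidate* belonging to $P(t)=\sum c_it^i$ is $x-r\sum c_iv_i$. Test the candidates of $P_1,P_2,\dots$ in turn, and return the first one, $z$, with $\|F(z)\|\le r/2$.

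**Methods (M1) and (M2).** Write $y_k=F(x_k)$, $r_k=\|y_k\|$ and $b_k=y_k/r_k$. Step $0$ obtains $x_1$ from (S). Step $k\ge1$ selects $j=j(k)<k$ and evaluates $F$ at

$$z_k=x_k-y_k-\frac{r_k}{r_j}\,(x_j-y_j-x_k). \tag{2.5}$$

If $\|F(z_k)\|\le r_k/2$, then $x_{k+1}=z_k$. Otherwise $x_{k+1}$ is obtained from (S) applied to $(x_k,y_k,r_k)$. The two methods differ in the choice of $j(k)$.

- (**M1**), defined in Asplund spaces, takes $j(k)$ from Lemma 2.2.
- (**M2**), defined in every Banach space, begins each step by evaluating $a_k=F(x_k-y_k)/r_k$. It takes the least minimizer of $\|a_k-a_j\|+2^{-j}+2^{j-k}$ over $j<k$.

A step that does not call (S) costs one evaluation in (**M1**) and two in (**M2**). Neither method uses any knowledge of $J$, $\delta$ or $w$.

In the next two lemmas, $x^\star$, $J$, $K$ and $\xi$ are as in (H), and $\beta=\|J^{-1}\|$. A state is *$\gamma$-accurate* if

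$$\|y-J(x-x^\star)\|\le\gamma r .$$

This implies $\|x-x^\star\|\le(1+\gamma)\beta r$.

**Lemma 2.4.** *There are $\bar\gamma\in(0,1]$ and $C$, depending only on $J$, with the following property. If $(x,y,r)$ is $\bar\gamma$-accurate and $\|\xi(z)\|\le\bar\gamma\|z-x^\star\|$ on $U(x^\star,Cr)$, then (S) terminates and evaluates $F$ only in this ball.*

*Proof.* The complexification of $J$ has countable spectrum, so its resolvent set is connected. Hence $J^{-1}$ is a norm limit of polynomials in $J$ [18, Theorem 10.18]. Taking real parts and approximating the coefficients, we find $N$ with $\|I-JP_N(J)\|\le1/4$.

Let $m$ be the largest degree among $P_1,\dots,P_N$. As long as $x+rv_i$ lies in the ball,

$$\|v_{i+1}-Jv_i\|=r^{-1}\|J(x-x^\star)-y+\xi(x+rv_i)\|\le\bar\gamma\,(1+2\beta+\|v_i\|).$$

By induction, $\|v_i\|\le C_1$ and $\|v_i-J^iv_0\|\le C_1\bar\gamma$ for $i\le m$, where $C_1$ depends only on $J$. We can therefore fix $C$, independently of $\bar\gamma\le1$, so that the points $x+rv_i$, $i\leq m$, and the first $N$ candidates lie in the ball. The $N$-th candidate $z$ satisfies

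$$F(z)=(I-JP_N(J))y+O(\bar\gamma r).$$

It passes the test if $\bar\gamma$ is small enough. □

**Lemma 2.5.** *Let $(x_k,y_k,r_k)$ be $\gamma_k$-accurate states with $r_{k+1}\le r_k/2$, and let $b_k=y_k/r_k$. For any $j<k$, the point (2.5) satisfies*

$$\|z_k-x^\star\|\le\beta r_k\big[\|K(b_k-b_j)\|+\gamma_k+\gamma_j+(1+\gamma_k)2^{j-k}\big]. \tag{2.6}$$

*Suppose that $j(k)$ is chosen as in* (**M1**), *or as in* (**M2**) *from any vectors $a_k$ with $\|a_k+Kb_k\|\le\gamma_k$.*

*(a) If $\gamma_k\le\gamma\le1$ for all $k$, then $\limsup\|z_k-x^\star\|/r_k\le8\beta\gamma$.*

*(b) If $\gamma_k\to0$, then $\|z_k-x^\star\|/r_k\to0$.*

*Proof.* Accuracy gives

$$J(x_i-y_i-x^\star)=-r_i(Kb_i+\zeta_i),\qquad\|\zeta_i\|\le\gamma_i. \tag{2.7}$$

Consequently

$$J(z_k-x^\star)=-r_k\big[K(b_k-b_j)+\zeta_k-\zeta_j\big]+\frac{r_k}{r_j}J(x_k-x^\star),$$

which proves (2.6).

For (**M1**), compactness of $K$ and (2.1) give $K(b_k-b_{j(k)})\to0$. Both assertions follow from (2.6).

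For (**M2**), let $\mu_k$ be the minimum that defines $j=j(k)$. Lemma 2.1, applied to the relatively compact sequence $\{Kb_k\}$, gives indices $i(k)\to\infty$ with

$$\mu_k\le o(1)+\gamma_k+\gamma_{i(k)} .$$

Moreover,

$$\|K(b_k-b_j)\|+2\cdot2^{j-k}\le2\mu_k+\gamma_k+\gamma_j .$$

Together with (2.6), these bounds prove (a). If $\gamma_k\to0$, then $\mu_k\to0$. Hence $j(k)\to\infty$, and (b) follows. □

## 3. Local and semilocal convergence analysis

We disregard runs that hit the zero, since for them the convergence statements are trivial.

**Theorem 3.1.** *There are $\delta_0>0$ and $C$, depending only on $J$, such that the following holds for* (**M2**), *and also for* (**M1**) *if $X$ is an Asplund space. Assume (H) with $\delta\le\delta_0$, and let $x_0$ be sufficiently close to $x^\star$. Then the method is well defined, converges to $x^\star$, calls (S) only finitely often, and satisfies*

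$$\limsup_{k\to\infty}\frac{\|x_{k+1}-x^\star\|}{\|x_k-x^\star\|}\le C\delta. \tag{3.1}$$

*If $x^\star$ is regular, the limit is zero. In particular, the run of* (**M1**) *converges locally and Q-superlinearly at every regular zero.*

*Proof.* Let $V$ be a ball about $x^\star$ on which (1.4) holds, and let $\delta_0\le\min\{1,1/(2\beta)\}$. On $V$,

$$\|x-x^\star\|\le2\beta\|F(x)\|,\qquad\|F(x)\|\le(\|J\|+1)\|x-x^\star\|. \tag{3.2}$$

If $x_k$ and $x_k-y_k$ lie in $V$, put

$$\gamma_k=\frac{\|\xi(x_k)\|+\|\xi(x_k-y_k)\|}{r_k}\le(4\beta+1)\delta. \tag{3.3}$$

The $k$-th state is $\gamma_k$-accurate. Also $\|a_k+Kb_k\|\le\gamma_k$, because

$$F(x_k-y_k)=-Ky_k-\xi(x_k)+\xi(x_k-y_k).$$

Choose $\delta_0$ so that $(4\beta+1)\delta_0\le\bar\gamma$, and let $r_0$ be small. By Lemma 2.4, (2.6) and induction, step $k$ terminates, uses only points of $U(x^\star,Cr_k)\subset V$, and gives $r_{k+1}\le r_k/2$. Thus $x_k\to x^\star$.

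Lemma 2.5(a) gives $\limsup\|z_k-x^\star\|/r_k\le8\beta(4\beta+1)\delta$. If $\delta_0$ is small, (3.2) shows that $z_k$ is accepted for all large $k$, and (3.1) follows. If $x^\star$ is regular, then $\gamma_k\to0$ and Lemma 2.5(b) applies. Finally, after the last call of (S), the run of (**M1**) consists of the points $x_k$ alone. □

The semilocal version uses the center condition of [2].

**Theorem 3.2.** *Let $F:U(x_0,R)\to X$ be Fréchet differentiable, with $F'(x_0)=I$ and with $F'(x)-I$ compact for all $x$. Suppose that $w_0$ is non-decreasing and*

$$\|F(x_0)\|\le\eta,\qquad\|F'(x)-I\|\le w_0(\|x-x_0\|),\qquad4\eta<R,\qquad w_0(4\eta)\le\tfrac12 .$$

*Then $F$ has a unique zero $x^\star$ in $\overline U(x_0,4\eta)$. Started at $x_0$, method* (**M2**), *and also* (**M1**) *if $X$ is an Asplund space, evaluates $F$ only in this ball and calls (S) only finitely often. Moreover $\|x_k-x^\star\|\le2^{1-k}\eta$, and $x_k\to x^\star$ Q-superlinearly.*

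*Proof.* The map $T=I-F$ is $\frac12$-Lipschitz on the ball and maps $\overline U(x_0,2\eta)$ into itself. This gives a unique zero, which is regular and satisfies $\|x^\star-x_0\|\le2\eta$. On the ball,

$$\|x-x^\star\|\le2\|F(x)\|,\qquad\|Tx-x^\star\|\le\|F(x)\|.$$

Suppose that $x_0,\dots,x_k$ lie in the ball. Then so does $Tx_k$, and $\|F(Tx_k)\|=\|Tx_k-T^2x_k\|\le r_k/2$. Thus (S) accepts its first candidate. For $k\ge1$, (2.5) gives $\|z_k-x^\star\|\le3r_k\le3\eta/2$, so $z_k$ lies in the ball as well. This proves the error bound by induction.

The quotient $\gamma_k$ in (3.3) tends to zero. Lemma 2.5(b) then gives the remaining assertions, as in Theorem 3.1. □

When the modulus is known, no geometric assumption is needed.

**Theorem 3.3.** *Let $X$ be any real Banach space, and let $w$ be positive and non-decreasing on $(0,\infty)$, with $w(0+)=0$. There is a derivative-free method, depending on $w$, whose run converges locally and Q-superlinearly at every regular zero for which*

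$$\|\xi(x)\|=O\big(w(\|x-x^\star\|)\,\|x-x^\star\|\big)\qquad(x\to x^\star). \tag{3.4}$$

Condition (3.4) holds whenever (1.3) holds near $x^\star$.

*Proof.* Fix a unit vector $e$. A *damped evaluation at $c$ with margin $h>0$* is the following operation. Let $p$ be the last point evaluated. If $\|p-c\|<2h$, first evaluate $F$ at the auxiliary point $c+2he$, and call that point $p$. Then put

$$\lambda=\frac h{\|p-c\|}\le\frac12,\qquad p'=c+\lambda(p-c),\qquad\widetilde F(c)=\frac{F(p')-\lambda F(p)}{1-\lambda}.$$

We have $\widetilde F(c)-J(c-x^\star)=(\xi(p')-\lambda\xi(p))/(1-\lambda)$. So if $\|\xi(z)\|\le\omega\|z-x^\star\|$ for $z=p,p'$, then

$$\|\widetilde F(c)-J(c-x^\star)\|\le4\omega\,(h+\|c-x^\star\|). \tag{3.5}$$

Modify (**M2**) as follows.

- For $k\ge1$, put $a_k=\widetilde F(x_k-y_k)/r_k$, using the margin $h_k=\sqrt{r_{k-1}r_k}$.
- Use $\widetilde F(z_k)$, with margin $r_k$, in the acceptance test. If $z_k$ is accepted, put $y_{k+1}=\widetilde F(z_k)$. When (S) is used, put $y_{k+1}=F(x_{k+1})$.
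- In every step put $r_{k+1}=\max\{\|y_{k+1}\|,\tau_kr_k\}$, where $\tau_k=\min\{1/2,\ w(\sqrt{r_k})^{1/2}\}$.

Then $\tau_kr_k\le r_{k+1}\le r_k/2$. Below, $C$ denotes constants that depend only on $J$ and on the constant in (3.4). We take $x_0$ close to $x^\star$, so that $r_0$ is small, $\tau_k^2=w(\sqrt{r_k})$, and the initial state is $\bar\gamma$-accurate.

Suppose that the states with indices up to $k$ are $\bar\gamma$-accurate. By Lemma 2.4 and (2.6), the points $x_k-y_k$ and $z_k$, and all points used by (S) in step $k$, are within $Cr_k$ of $x^\star$. Hence so is the last point evaluated in step $k$. The corresponding statement holds for the earlier steps.

In the first damped evaluation of step $k$, the points $p,p'$ are within $Cr_{k-1}\le\sqrt{r_{k-1}}$ of $x^\star$. The error (3.5) is therefore at most

$$C\tau_{k-1}^2h_k\le C\tau_{k-1}^{3/2}r_k. \tag{3.6}$$

In the second, they are within $Ch_k\le\sqrt{r_k}$ of $x^\star$, and the error is at most $C\tau_k^2r_k\le C\tau_kr_{k+1}$. The same bound holds for $\|\xi(x_{k+1})\|$ when (S) is used, including in step $0$. Thus the next state is $C\tau_k$-accurate. Since $C\tau_k\le\bar\gamma$ for small $r_0$, the induction closes.

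By (2.7) and (3.6), $\|a_k+Kb_k\|\le C\tau_{k-1}\to0$. Lemma 2.5(b) gives $\|z_k-x^\star\|=o(r_k)$. Hence $z_k$ is accepted for all large $k$, and $r_{k+1}/r_k\to0$.

The two points $p'$ of step $k$ are consequently at distances $(1+o(1))h_k$ and $(1+o(1))r_k$ from $x^\star$. Since $r_k=o(h_k)$ and $h_k=o(r_{k-1})$, no auxiliary point is needed for large $k$. Each of the two evaluations in step $k$ then multiplies the error of the run by $(1+o(1))\sqrt{r_k/r_{k-1}}$, which tends to zero. □

**Remark 3.4.**

a. The damping in Theorem 3.3 spreads the progress of (**M2**) over its two evaluations. It is not a device for saving evaluations.

b. Let $F=I+K+G$ on $X$, with $K$ compact, $\|K\|\le1/4$, and $G$ Lipschitz with constant $\delta\le1/4$. We may take $N=1$ in Lemma 2.4 and $V=X$ in Theorem 3.1. Then $\delta_0$ and $C$ are absolute constants, and $x_0$ is arbitrary. For $\delta\le\delta_0$, the quantity $\limsup\|p_n-x^\star\|^{1/n}$ is at most $C\delta$ for (**M1**), and at most $\sqrt{C\delta}$ for (**M2**). Theorem 4.3(b) shows that the order $\sqrt\delta$ cannot be improved outside Asplund spaces.

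## 4. Lower bounds and characterizations

**Lemma 4.1.** *If $X$ is not an Asplund space, there are $\varepsilon\in(0,1]$ and a nonempty set $A\subset B_{X^*}$ with the following property. For every $\theta\in A$ and every finite-dimensional subspace $E\subset X$, some $\theta'\in A$ satisfies $\theta'|_E=\theta|_E$ and $\|\theta'-\theta\|>\varepsilon$.*

*Proof.* By (A), there are $\varepsilon\in(0,1]$ and a nonempty $D\subset\frac12B_{X^*}$ whose nonempty relatively weak\*-open subsets all have diameter greater than $4\varepsilon$. Let

$$A=\{d+c:\ d\in D,\ \|c\|<\tfrac12\}.$$

Given $\theta=d+c\in A$, take $0<\gamma<\min\{\varepsilon,\frac12-\|c\|\}$. The relatively weak\*-open set $\{d'\in D:\|(d'-d)|_E\|<\gamma\}$ contains $d$, so it contains some $d'$ with $\|d'-d\|>2\varepsilon$. Extend $(d-d')|_E$ to a functional $c'$ with $\|c'\|<\gamma$, and put $\theta'=d'+c+c'$. □

We now construct equations in response to a given method. Fix $\varepsilon\in(0,1]$, a vector $f\ne0$, and a vector $v$ of norm $q$, where $0<q\le\varepsilon/12$. Consider

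$$F_{\theta,G}(x)=x-f+\phi(\theta(x))\,v+G(x), \tag{4.1}$$

where $G(0)=0$ and $G$ is $q$-Lipschitz. We use two choices of $\phi$.

- *Linear case.* Here $\phi(t)=t$, and every $\theta\in B_{X^*}$ is admissible.
- *Flattened case.* Here $\phi$ is smooth and vanishes on $(-\infty,0]$, with $0\le\phi'\le1$ and $\phi'=1$ on $[\frac12,\infty)$. We require $q\|f\|\le1/12$. The admissible functionals are those $\theta\in B_{X^*}$ with $\theta(f)=1$.

The map $F_{\theta,G}-I$ is $2q$-Lipschitz. So $F_{\theta,G}$ has a unique zero $\bar x$, and

$$\tfrac56\|x-\bar x\|\le\|F_{\theta,G}(x)\|\le\tfrac76\|x-\bar x\|. \tag{4.2}$$

In the flattened case $\|\bar x-f\|\le3q\|f\|\le1/4$. Every admissible functional is then at least $3/4$ at $\bar x$, which is in the range where $\phi'=1$.

A *round* starts from the following data:

- a map $F=F_{\theta,G}$ with zero $\bar x$;
- a finite set $S\ni0$ of *committed* points, at which the values of $F$ may no longer change;
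- numbers $0<R\le\operatorname{dist}(\bar x,S)$ and $0<t\le q/5$;
- the next point $x$ of a run whose previous points lie in $S$;
- admissible functionals $\theta^1,\theta^2$ and a unit vector $u$ with

$$\theta^1=\theta^2=\theta\ \text{ on }S\cup\{\bar x\},\qquad\theta^1(x)=\theta^2(x),\qquad|\theta^1(u)-\theta^2(u)|>\varepsilon. \tag{4.3}$$

Change the sign of $u$, if necessary, so that $\|x-\bar x-tRu\|\ge tR$. Choose a finite set $L\subset B_{X^*}$ that contains the sets $L$ of all earlier rounds and a norming functional for each $s-\bar x$, $s\in S$. Put $|h|_L=\max_{\ell\in L}|\ell(h)|$.

Mollify a Lipschitz cut-off function on $\mathbb R^L$ with the maximum norm, and compose it with $z\mapsto(\ell(z-\bar x))_{\ell\in L}$. This gives a smooth $\chi:X\to[0,1]$ with Lipschitz derivative such that

$$\chi(z)=1\ \text{ if }|z-\bar x|_L\le\tfrac R4,\qquad\chi(z)=0\ \text{ if }|z-\bar x|_L\ge\tfrac R2,\qquad\|\chi'\|\le\tfrac5R .$$

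In particular $\chi$ vanishes near $S$. Put

$$G_+=G-tR\,\chi\,u,\qquad F^i=F_{\theta^i,G_+}\quad(i=1,2).$$

The first round starts with $G=0$. Each later round starts with the map $G_+$ and the zero $\bar x_+$ (selected in the next lemma) of the preceding round. Its radius must not exceed the product $tR$ of the preceding round.

**Lemma 4.2.** *Let $\kappa=q\varepsilon/8$. In every round the following hold.*

*(a) At each point, at most one of the cut-off functions used so far has a nonzero derivative. Hence $\|G_+'\|\le5\max t\le q$, the maximum being over the rounds played.*

*(b) The maps $F^1,F^2$ agree with $F$ on $S$ and lead the method to the same successor $x'$ of $x$. One of them has a zero $\bar x_+$ with*

$$\|\bar x_+-\bar x\|\le2tR,\qquad\operatorname{dist}(\bar x_+,S\cup\{x,x'\})\ge\kappa tR. \tag{4.4}$$

The round ends by adopting this map and committing $x$ and $x'$.

*Proof.* We use induction on the rounds. If (4.4) holds in one round, the support of the next cut-off function lies in $\{z:|z-\bar x|_L\le3tR\}$. Since $3t<1/4$, this set is contained in the interior of $\{\chi=1\}$. The supports are thus nested, and (a) follows.

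The agreement statements in (b) follow from (4.3). Write $\tau=tR$, and let $\bar x^i$ be the zero of $F^i$. Since $F^i(\bar x)=-\tau u$ and $F^i-I$ is $2q$-Lipschitz,

$$\|\bar x^i-\bar x-\tau u\|\le\frac{2q}{1-2q}\,\tau\le3q\tau .$$

This gives $\|\bar x^i-\bar x\|\le2\tau$, $\|\bar x^i-x\|\ge(1-3q)\tau$ and $\operatorname{dist}(\bar x^i,S)\ge R-2\tau$. The last two bounds exceed $\kappa\tau$. Furthermore,

$$\|F^2(\bar x^1)\|=q\,|(\theta^2-\theta^1)(\bar x^1-\bar x)|\ge q\tau(\varepsilon-6q)\ge4\kappa\tau .$$

By (4.2), $\|\bar x^1-\bar x^2\|\ge2\kappa\tau$. One of the two zeros is therefore at distance at least $\kappa\tau$ from $x'$. □

If infinitely many rounds are played, the numbers $tR$ are summable, so the maps $G$ converge uniformly. Their limit and a weak\* cluster point of the functionals $\theta$ define a *limit map* of the form (4.1). It has all the committed values. Hence every committed part of a run is also part of the corresponding run for the limit map. If only finitely many rounds are played, the limit map is the last one adopted.

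**Theorem 4.3.** *Suppose that $X$ is not an Asplund space, and take $\varepsilon$ from Lemma 4.1. For every sufficiently small $q>0$ and every derivative-free method, the following hold.*

*(a) There is $F:X\to X$ with uniformly continuous derivative such that*

$$F'(0)=I,\qquad\|F'(x)-I\|\le2q,\qquad\operatorname{rank}(F'(x)-I)\le2\quad(x\in X),$$

*and such that the run from $0$ does not converge Q-superlinearly to the unique zero $x^\star$. The same failure occurs from a sequence of starting points tending to $x^\star$.*

*(b) For each $0<\delta\le q$ there is $F=I+K+G$, with $\operatorname{rank}K\le1$, $\|K\|\le q$ and $G$ $\delta$-Lipschitz, for which the run from $0$ satisfies*

$$\liminf_{n\to\infty}\|p_n-x^\star\|^{1/n}\ge\sqrt{q\varepsilon\delta/40}.$$

*Proof.* Start with a nonzero $\theta\in A$, a vector $f$ with $\theta(f)=1$, and $S=\{0\}$. In every round take $\theta^1=\theta$, and obtain $\theta^2$ from Lemma 4.1 with $E=\operatorname{span}(S\cup\{x,\bar x,f\})$. Then (4.3) holds for a suitable $u$.

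*Part (b).* Use the linear case. Play rounds without interruption, with $t=\delta/5$, $R_1=\|\bar x\|$ and $R_{i+1}=\kappa tR_i$. After round $i$, the points $p_0,\dots,p_{2i}$ are committed. By (4.2) and (4.4), their residuals have norm at least $\frac56R_1(\kappa\delta/5)^i$. Now apply (4.2) to the limit map, absorbing the constant $-f$ into $G$.

*Part (a).* Use the flattened case. We construct runs numbered $\nu=0,1,2,\dots$, and visit them in an order in which each number occurs infinitely often. Run $0$ starts at $0$. At its first visit, run $\nu\ge1$ is started at a point where the current map satisfies $0<\|F\|\le1/\nu$, and this point is committed. Each run has its own tolerance $t$, initially $2^{-\nu}q/5$. The current zero $\bar x$ will never belong to $S$.

At a visit, continue the run $\{p_n\}$ indefinitely with the current map. Put

$$R^{(n)}=\min\big\{\bar R,\ \operatorname{dist}(\bar x,S\cup\{p_0,\dots,p_{n-1}\})\big\},$$

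where $\bar R$ is the product $tR$ of the last round played, or $1$ if there has been none.

*Case 1: some $n$ beyond the committed part satisfies $R^{(n)}>0$ and $\|p_n-\bar x\|\le tR^{(n)}$.* Commit $p_0,\dots,p_{n-1}$, and play a round with $x=p_n$ and $R=R^{(n)}$. By (4.4),

$$\|x'-\bar x_+\|\ge\kappa tR\ge\tfrac\kappa3\|x-\bar x_+\|>0 .$$

Then halve the tolerance of this run.

*Case 2: there is no such $n$.* The run never hits $\bar x$, since the first hit would fall under Case 1. Moreover, $\|p_{n+1}-\bar x\|>t\|p_n-\bar x\|$ for infinitely many $n$. Otherwise the errors would eventually decrease geometrically, so that $R^{(n)}=\|p_{n-1}-\bar x\|$ for large $n$, and Case 1 would again apply. Commit the run through one new pair $p_n,p_{n+1}$ of this kind, and leave the map unchanged.

Let $F$ be the limit map. Every run is entirely committed. By (4.2), an error ratio recorded at a visit changes by a factor of at most $(7/5)^2$ on passing to the limit. For each run, either Case 1 occurs infinitely often, or its tolerance is eventually constant and Case 2 occurs infinitely often. In both situations the error ratios do not tend to zero. The starting points tend to $x^\star$, again by (4.2).

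It remains to check the derivative. The tolerances used in the rounds are summable. So the series for $G'$, whose terms are Lipschitz and bounded by $5t$, converges uniformly. Hence

$$F'(x)h=h+\phi'(\theta(x))\,\theta(h)\,v+G'(x)h$$

defines a uniformly continuous derivative. The norm and rank bounds follow from Lemma 4.2(a). Finally, $F'(0)=I$, because $\phi'(0)=0$ and each cut-off function vanishes near $0$. □

We can now state the main result.

**Theorem 4.4.** *Let $\mathcal U$ be the class of maps $F:X\to X$ with uniformly continuous derivative such that $F'(x)-I$ is compact and of norm at most $1/2$ for all $x$. The following are equivalent.*

*(i) $X$ is an Asplund space.*

*(ii) Some derivative-free method converges locally and Q-superlinearly at every regular zero.*

*(iii) Some derivative-free method converges locally and Q-superlinearly for every $F\in\mathcal U$.*

*(iv) Some derivative-free method converges Q-superlinearly from $0$ for every $F\in\mathcal U$ with $F'(0)=I$.*

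*Proof.* Theorem 3.1 gives (i)⇒(ii), and (ii)⇒(iii) is immediate. Theorem 3.2 gives (i)⇒(iv). By Theorem 4.3(a), each of (iii) and (iv) implies (i). □

The estimate (3.1) does not say when the asymptotic factor sets in. A uniform estimate requires more of the space. Let $\mathcal C\subset\frac14B_X$ be compact and convex with $0\in\mathcal C$, and let $0<\delta\le1/4$. Define

$$E_n(\mathcal C,\delta)=\inf\,\sup\|p_n-x^\star\| .$$

The infimum is over derivative-free methods started at $0$. The supremum is over all maps $F=I+K+G$ on $X$ with $K$ linear, $K(B_X)\subset\mathcal C$, $G$ $\delta$-Lipschitz and $\|F(0)\|\le1$.

We use the following facts of Enflo [8] and James [13]. A space is superreflexive if and only if it has an equivalent uniformly convex norm. This property passes to duals and finite products. If $X$ is not superreflexive, then for every $N$ there are $e_1,\dots,e_N\in B_X$ and $\psi_1,\dots,\psi_N\in B_{X^*}$ with

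$$\psi_i(e_j)=\tfrac12\quad(i\le j),\qquad\psi_i(e_j)=0\quad(i>j). \tag{4.5}$$

**Theorem 4.5.** *(a) If $X$ is superreflexive, then for all $\mathcal C$ and $\delta$ there is $M$ such that $E_n(\mathcal C,\delta)\le M(4\delta)^n$ for all $n$.*

*(b) If $X$ is not superreflexive, there is a segment $\mathcal C$ such that $E_{2n}(\mathcal C,\delta)\ge\frac12(c\delta)^n$ for all $n$ and all $\delta\le1/96$. Here $c>0$ is an absolute constant.*

*Proof.* (a) Choose $\ell_1,\dots,\ell_m\in B_{X^*}$ with $\|z\|\le\max_i|\ell_i(z)|+\delta$ for $z\in\mathcal C-\mathcal C$. Give $(X^*)^m$ an equivalent uniformly convex norm $|\cdot|$ that dominates the maximum norm. Let $V_0$ be the set of linear operators $T$ with $T(B_X)\subset\mathcal C$, and put $\Lambda T=(T^*\ell_i)_{i\le m}$. Then

$$\|T-T'\|\le|\Lambda T-\Lambda T'|+\delta\qquad(T,T'\in V_0).$$

Let $\bar\mu=\sup_{V_0}|\Lambda T|$. By uniform convexity there is $\sigma>0$ such that

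$$\big|\tfrac12(g+g')\big|\le\max\{|g|,|g'|\}-2\sigma\quad\text{ whenever }|g|,|g'|\le\bar\mu\text{ and }|g-g'|\ge\delta .$$

Write $s_i=p_{i+1}-p_i$. Let $V_n$ be the set of $T\in V_0$ that satisfy the approximate secant equations

$$\|F(p_{i+1})-F(p_i)-(I+T)s_i\|\le\delta\|s_i\|\qquad(i<n).$$

These sets are convex, decrease, and contain $K$. Put $\mu_n=\inf_{V_n}|\Lambda T|$. The method chooses $K_n\in V_n$ with $|\Lambda K_n|\le\mu_n+\sigma$, and sets

$$p_{n+1}=p_n-(I+K_n)^{-1}F(p_n).$$

Since $K_{n+1}\in V_{n+1}$,

$$\|F(p_{n+1})\|\le\tfrac43\big(\delta+\|K_{n+1}-K_n\|\big)\|F(p_n)\| .$$

The factor on the right is always at most $1$. It is at most $4\delta$ unless $|\Lambda K_{n+1}-\Lambda K_n|\ge\delta$. In that event, the midpoint of $K_n$ and $K_{n+1}$, which lies in $V_n$, gives $\mu_n\le\mu_{n+1}-\sigma$. This can happen at most $\bar\mu/\sigma$ times. Therefore

$$\|p_n-x^\star\|\le2\|F(p_n)\|\le2(4\delta)^{n-\bar\mu/\sigma}.$$

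(b) Use the linear case of (4.1), with $\varepsilon=1/8$, $q=1/96$, $\|f\|=1$ and $\mathcal C=[-v,v]$. Fix $n$ and a method. We maintain an indexed family of functionals, initially $\psi_i/2$ from (4.5). Put $\gamma=1/(32(3n+1))$.

If $\dim E\le3n+2$, then $B_{E^*}$ is covered by $P$ sets of diameter at most $\gamma$, where $P$ depends only on $n$. To *thin the family on $E$*, keep a fraction of at least $1/P$ of its members whose restrictions lie in one of these sets. Then use the Hahn–Banach theorem to alter each member by at most $\gamma$ in norm, so that all coincide on $E$ with one of them. Values at points of $E$ where the members already coincided do not change.

Each member will undergo at most $3n+1$ thinnings, so it moves by at most $1/32$ and stays in $B_{X^*}$. Members with indices $i\le j<l$ therefore always differ by more than $1/8$ at $e_j$.

Before each round, the family will coincide on the span $E$ of $f$, $v$, the committed points and the vectors $u$ used so far. One initial thinning ensures this. By (4.1) the zero lies in $E$, so all members give the same zero. Given the next point $x$, proceed as follows.

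1. Thin the family on $E+\mathbb Rx$, and split it by index into a lower and an upper half.
2. Let $j$ be the largest index in the lower half, and put $u=e_j/\|e_j\|$. Thin each half on $E+\mathbb Rx+\mathbb Ru$.
3. Take one member from each half. These satisfy (4.3). Play the round and keep the half that is selected.
4. Thin this half on $E+\mathbb Rx+\mathbb Ru+\mathbb Rx'$, and only then commit the value at $x'$. This does not move the new zero, which lies in $E+\mathbb Ru$.

If $N$ is large enough, the family survives $n$ rounds. Take $t=\delta/5$, $R_1=1/2$ and $R_{i+1}=\kappa tR_i$. The final map belongs to the class that defines $E_{2n}(\mathcal C,\delta)$, and (4.4) gives $\|p_{2n}-x^\star\|\ge\frac12(\kappa\delta/5)^n$. □

## 5. Applications

### 5.1. Application I: classical spaces

Hilbert spaces and the spaces $L^p$ and $W^{m,p}$, $1<p<\infty$, are superreflexive, and hence Asplund. In each of them (**M1**) is locally Q-superlinear at every regular zero, and the uniform estimate of Theorem 4.5(a) holds.

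The space $c_0$ is Asplund but not superreflexive. Thus (**M1**) attains the factor $O(\delta)$ on each equation of Remark 3.4(b), but no method attains it uniformly in the sense of Theorem 4.5.

The spaces $\ell^1$, $L^1[0,1]$, $L^\infty[0,1]$ and $C[0,1]$ are not Asplund. In each of them, every derivative-free method fails to be Q-superlinear on some equation as in Theorem 4.3(a). This includes every deterministic quasi-Newton scheme that uses one value of $F$ per step and starts from the exact derivative at $0$. Newton's method is locally Q-superlinear on the same equation.

### 5.2. Application II: integral equations

The obstruction in $C[0,1]$ concerns the class of all compact perturbations. It can disappear when more is known about $K$.

**Example 5.1.** Let $X=C[0,1]$, and consider the boundary value problem $u''=-g(u)$, $u(0)=0$, $u(1)=1$. The case of a cubic $g$ is Example 4.2 of [2]. Here we assume only $g\in C^1(\mathbb R)$. With $Q(s,t)=\min\{s,t\}-st$, the problem becomes (1.1) for

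$$F(x)(s)=x(s)-s-\int_0^1Q(s,t)\,g(x(t))\,dt .$$

Let $x^\star$ be a solution with $F'(x^\star)$ invertible. Such a solution exists, for instance, if $\sup|g'|<8$. The operator $K=F'(x^\star)-I$ has the continuous kernel $-Q(s,t)g'(x^\star(t))$.

Choose $j(k)$ by (2.4), with

$$|h|_k=\max_{i\le k}\,2^{-i}\Big|\int_0^1t^ih(t)\,dt\Big| .$$

By Lemma 2.1, $j(k)\to\infty$, $k-j(k)\to\infty$, and every moment of $b_k-b_{j(k)}$ tends to zero. Uniform approximation of the kernel by polynomials then gives $\|K(b_k-b_{j(k)})\|_\infty\to0$. These are the only properties of the rule of (**M1**) used in Lemma 2.5, so the proof of Theorem 3.1 applies. The resulting explicit method converges locally and Q-superlinearly in the maximum norm, eventually with one evaluation per step, whatever the modulus of continuity of $g'$.
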